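# Exact Minimax Risks and a Blind Zone for a Discontinuity Point in a Density Derivative of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\nu$th derivative of a bounded density on $[-1,1]$ has one jump and is $L$-Lipschitz on either side of it. We let $\nu$ tend to infinity with the sample size $n$, assuming that the jump is at least a fixed multiple of $L$ and that $L\le 3^{-\nu}\nu!$. If $(nL^2)^{1/(2\nu+3)}/\nu$ tends to $\lambda$, there is an explicit number $a\in[0,1]$ that separates two regimes. A density with a jump outside $[-a,a]$ can be asymptotically indistinguishable from the uniform density. On closed subintervals of $(-a,a)$ we find the minimax root mean squared errors for the location and the size of the jump, with exact asymptotic constants. The number $a$ is given by elliptic integrals, and is positive exactly when $\lambda>2/e$.

*Keywords.* Change point, exact minimax constant, Hörmander–Bernhardsson constant, kernel estimation, obstacle problem.
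*AMS subject classifications.* Primary 62G05, 62C20; Secondary 30D15, 41A17.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ whose $\nu$th derivative jumps by $\Delta$ at an unknown point $\tau$. Huh (2002) estimated $\tau$ and $\Delta$ from the difference of two one-sided kernel estimators. With bandwidth $b$, the location error has order $n^{-1/(2\nu+1)}$ for even $\nu$ and $(nb)^{-1/(2\nu)}$ for odd $\nu$. For $\nu\ge1$, the minimax rate under a Lipschitz condition is $n^{-2/(2\nu+3)}$ in the corresponding deconvolution and white noise models (Neumann, 1997; Goldenshluger, Tsybakov and Zeevi, 2006). Cheng and Raimondo (2008) gave kernel methods for regression, and Yu, Chatterjee and Xu (2022) treated piecewise polynomials. All this work keeps the order fixed, and the minimax bounds agree at best up to unspecified constants.

Huh noted that accuracy deteriorates quickly with $\nu$, and left a strip at each end of the support out of the numerical search. We determine how large $\nu$ can be, how wide those strips must be, and what accuracy is possible between them, as $\nu\to\infty$. The critical sample size is roughly $\nu^{2\nu+3}$, a scale that Zhu (2021) found for integrated error in smooth regression. We know of no earlier exact constants or position-dependent thresholds for the present problem.

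We take the support to be $[-1,1]$ and write $m=\nu+1$. Fix $M\ge1$, $\kappa>0$ and a closed interval $Q\subset(-1,1)$ of positive length. Let $\mathcal F$ be the class of densities satisfying the following assumption.

(A.1) $f\le M$ and, as distributions on $(-1,1)$,
$$f^{(m)}=\Delta\delta_\tau+g,\qquad \|g\|_\infty\le L,\quad \Delta\ge\kappa L,\quad \tau\in Q .$$

This is Huh's model with uniform bounds: the derivatives below order $\nu$ are continuous, and $f^{(\nu)}$ is $L$-Lipschitz on each side of $\tau$.

The idea is that for large $\nu$ the sample reveals $f^{(m)}$ near $x$ almost exactly up to a frequency $\omega_n(x)$, and reveals almost nothing above it. The main task is to identify $\omega_n(x)$. The passage from risks to extremal problems follows Donoho (1994), and the bias dominates the risk as in Butucea and Tsybakov (2008). Our analytic tools are potential theory with an external field (Saff and Totik, 1997) and the $\bar\partial$ construction of entire functions (Hörmander, 1983, Chapter 15).

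Section 2 gives the estimators and the results. Section 3 gives numerical values and a comparison with the one-sided estimator. The proofs are in Section 4.

## 2. Estimators and Minimax Risks

Both $\nu$ and $L$ may depend on $n$. Put $h=(nL^2)^{-1/(2\nu+3)}$. We assume:

(A.2) $\nu\to\infty$, $\ 0<L\le3^{-\nu}\nu!$ for large $n$, and $1/(\nu h)\to\lambda\in[0,\infty]$.

Any fixed $L$ is allowed, and $\nu$ may grow arbitrarily slowly.

For $0<k<1$ let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kinds with modulus $k$. Define
$$\beta=\frac{2\mathbf K}{\pi},\quad \alpha=k\beta,\quad \gamma=\beta^2\Big(1-\frac{\mathbf E}{\mathbf K}\Big),\quad \rho(t)=\frac{t^2-\gamma}{|(t^2-\alpha^2)(t^2-\beta^2)|^{1/2}},$$
and
$$\Lambda(k)=\exp\int_\alpha^\beta\rho(t)\log t\,dt,\qquad a=\frac1k\Big(1-\frac{\mathbf E}{\mathbf K}\Big),\qquad \sigma(t)=-\frac1t\int_0^t\rho(s)\,ds\quad(0<t\le\alpha). \tag{2.1}$$
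By Lemma 4.1, $\Lambda$ increases from $2/e$ to $\infty$ and $a$ increases from $0$ to $1$ as functions of $k$. The function $\sigma$ decreases from $\sigma(0)=a$ to $\sigma(\alpha)=0$. We attach a radius $a$ and a frequency $\omega_n$ to $\lambda$ as follows.

- If $\lambda\le2/e$, put $a=0$.
- If $2/e<\lambda<\infty$, take $k$ with $\Lambda(k)=\lambda$, and put $\omega_n(x)=\nu\,\sigma^{-1}(|x|)$ for $|x|<a$.
- If $\lambda=\infty$, put $a=1$ and $\omega_n(x)=1/h$.

With $\widehat F(t)=\int F(s)e^{-ist}ds$, define for $j=0,1$
$$H_j=\inf\big\{\|F\|_1:\ F\text{ real},\ \widehat F=0\text{ off }[-1,1],\ F^{(j)}(0)=1\big\}\in(0,\infty). \tag{2.2}$$
Call a real function $F$ *admissible* if $\widehat F\in C_c^\infty(-1,1)$. Dilating $F$, mollifying $\widehat F$ and symmetrizing show that (2.2) may be restricted to admissible functions, even for $j=0$ and odd for $j=1$.

Suppose that $Q\subset(-a,a)$. For admissible $F$ and $x\in Q$ put $F_x(w)=F(\omega_n(x)(w-x))$. Lemma 4.2 provides real functions $\phi_x\in C^m(\mathbb R)$, vanishing off $[-1,1]$, such that uniformly in $x\in Q$
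$$h^{-1}\|\phi_x-F_x\|_1+\|\phi_x-F_x\|_\infty+h\|\phi_x'-F_x'\|_\infty\to0, \tag{2.3}$$
$$h^{m-1/2}\|\phi_x^{(m)}\|_2+h^m\|\phi_x^{(m)}\|_\infty\to0. \tag{2.4}$$
Choose admissible $F_0,F_1,F_2$ with $F_0$ even, $F_1$ odd, $\widehat F_2\ge0$ and $F_0(0)=F_1'(0)=F_2(0)=1$. Let $\phi_{j,x}$ correspond to $F_j$, and set
$$T_j(x)=\frac{(-1)^m}{n}\sum_{i=1}^n\phi_{j,x}^{(m)}(X_i).$$
Fix a small $\eta>0$, and then $\eta'>0$ with $\min_{|s|\le\eta'}F_2(s)>\sup_{|s|\ge\eta}F_2(s)$. Let $x_0$ maximize $T_2$ over a grid of spacing $\eta'h$ in $Q$, and let
$$I=\{w:\omega_n(x_0)|w-x_0|\le\eta\}.$$
Define $\tilde\tau$ as the point of $I$ where $\phi_{1,x_0}/\phi_{0,x_0}$ is nearest to $T_1(x_0)/T_0(x_0)$, reading the latter as $0$ if it is undefined. Put $\tilde\Delta=T_0(x_0)/\phi_{0,x_0}(\tilde\tau)$. These estimators use the values of $\nu$, $L$ and $\lambda$.

**Theorem 2.1.** *Suppose that (A.2) holds with $\lambda>2/e$, and that $Q\subset(-a,a)$. Then, with infima over all estimators,*
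$$\inf_T\sup_{f\in\mathcal F}\frac{\Delta\,\omega_n(\tau)^2}{L}\{E_f(T-\tau)^2\}^{1/2}\longrightarrow H_1, \tag{2.5}$$
$$\inf_T\sup_{f\in\mathcal F}\frac{\omega_n(\tau)}{L}\{E_f(T-\Delta)^2\}^{1/2}\longrightarrow H_0. \tag{2.6}$$
*For suitable $F_0,F_1$ and $\eta$, the estimators $\tilde\tau$ and $\tilde\Delta$ come arbitrarily close to both limits.*

Since $Q$ may be arbitrarily short, the dependence on $\tau$ is sharp. The parity of $\nu$ plays no role. The theorem does not give the minimax constants for a fixed $\nu$, but it gives their limits.

**Corollary 2.1.** *Fix $L$ and $Q$, and take $\omega_n=1/h$. Let $R_{n,\nu}$ denote the left side of (2.5). Then*
$$\lim_{\nu\to\infty}\liminf_{n\to\infty}R_{n,\nu}=\lim_{\nu\to\infty}\limsup_{n\to\infty}R_{n,\nu}=H_1 .$$
*The same holds for (2.6), with limit $H_0$.*

Outside $[-a,a]$ a jump can be hidden completely, however large the fixed ratio $\kappa$ is.

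**Theorem 2.2.** *Suppose that (A.2) holds with $\lambda<\infty$, and let $\tau\in Q$ satisfy $|\tau|>a$. For large $n$ there is $f_n\in\mathcal F$ with jump $\kappa L$ at $\tau$, such that the total variation distance between samples of size $n$ from $f_n$ and from the uniform density tends to zero.*

**Corollary 2.2.** *Suppose that (A.2) holds and $Q=[-q,q]$. Let $\lambda_q$ be the value of $\lambda$ at which $a=q$. The minimax root mean squared error for $\tau$ is $O(\nu^{-2})$ if $\lambda>\lambda_q$. If $\lambda<\lambda_q$ it tends to $q$, which is the risk of the estimator $T\equiv0$.*

The critical sample size for locating the jump anywhere in $[-q,q]$ is therefore $L^{-2}\{(\lambda_q+o(1))\nu\}^{2\nu+3}$. We do not treat the boundary cases $|\tau|=a$ and $\lambda=\lambda_q$.

## 3. Numerical Illustrations

Table 3.1 gives rounded values of the quantities in (2.1). The blind zone shrinks slowly: $1-a\sim2/(\pi\lambda)$ as $\lambda\to\infty$. The lower threshold $2/e$ agrees with the asymptotics of the smallest clamped eigenvalue of $(-1)^md^{2m}/dx^{2m}$ found by Böttcher and Widom (2007).

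TABLE 3.1 *Radius of the visible zone and frequency at its centre*

| $\arcsin k$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $75^\circ$ | $89^\circ$ |
|---|---|---|---|---|---|
| $\lambda$ | 0.78 | 0.88 | 1.04 | 1.73 | 3.46 |
| $a$ | 0.13 | 0.26 | 0.38 | 0.63 | 0.82 |
| $\omega_n(0)/\nu$ | 0.26 | 0.54 | 0.83 | 1.70 | 3.46 |

We have $H_0=\pi/\mathscr C\approx5.808$, where $\mathscr C=0.5409\ldots$ is the constant of Hörmander and Bernhardsson (1993); see Bondarenko et al. (2025). Writing $F(s)=sG(s)$ turns the problem for $H_1$ into the radial form of the planar version of their problem, studied by Gonçalves, Radchenko and Ramos (2026). The function $\sin s/(1-s^2/\pi^2)$ gives $H_1<14.4$.

For comparison, let $\lambda=\infty$ and consider Huh's estimator of $\Delta$ with the uniform kernel, the true $\tau$, and any bandwidth $b\le1-|\tau|$. Its equivalent kernels are $\pm B^{(\nu)}/\nu!$, where $B$ is the Beta$(\nu+1,\nu+1)$ density. Take $f\in\mathcal F$ with $g\equiv L$ and $f\ge1/4$. The bias is then $Lb$. Since $\int_0^1(B^{(\nu)})^2=(2\nu+1)\{(2\nu)!/\nu!\}^2$, the variance is at least $\{(2\nu)!/\nu!\}^2/(nb^{2\nu+1})$. By Stirling's formula the root mean squared error is at least $(4/e-o(1))\nu Lh$ for every $b$. Theorem 2.1 reduces this to $(H_0+o(1))Lh$, a gain of order $\nu$, and shows that no further gain is possible.

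## 4. Proofs

We need four lemmas. Write $z=t+iy$. Positive constants $c,C$ do not depend on $n$, $f$ or $x\in Q$. Extend $\sigma$ to an even function on $\mathbb R$ that vanishes for $|t|\ge\alpha$.

**Lemma 4.1.** *Let $0<k<1$ and $\lambda=\Lambda(k)$. There is a Lipschitz subharmonic function $u$ on $\mathbb C$ with the following properties.*

*(i) For real $t$, $u(t)\le-\log^+(|t|/\lambda)$, and $u(t)<0$ if $|t|>\alpha$. Also $u(z)=|y|-\log(1+|z|)+O(1)$.*

*(ii) For each $\epsilon>0$ there is $y_0>0$ such that, for $|y|\le y_0$,*
$$u(z)\le(\sigma(t)+\epsilon)|y|\quad(t\in\mathbb R),\qquad u(z)\ge(\sigma(t)-\epsilon)|y|\quad(|t|\le\alpha).$$

*(iii) If $v$ is subharmonic on $\mathbb C$, $v-u$ is bounded above, and $v(t)\le-\log^+(|t|/\lambda)$ on $\mathbb R$, then $v\le u$.*

*Moreover $\alpha<\lambda<\beta$. The function $\sigma$ decreases strictly on $[0,\alpha]$ from $a$ to $0$, and depends continuously on $k$ in the supremum norm. The maps $k\mapsto\Lambda(k)$ and $k\mapsto a$ are increasing homeomorphisms onto $(2/e,\infty)$ and $(0,1)$.*

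**Proof.** Let $\mathbf K',\mathbf E'$ be the complementary elliptic integrals. Legendre's relation $\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\pi/2$ gives the second of the identities
$$\int_0^\alpha\rho=\beta(\mathbf K-\mathbf E)-\frac{\gamma\mathbf K}{\beta}=0,\qquad \int_\alpha^\beta\rho=\beta\mathbf E'-\frac{\gamma\mathbf K'}{\beta}=1. \tag{4.1}$$
Hence $0<\gamma<\alpha^2$, $\rho$ is a probability density on $(\alpha,\beta)$, and $\alpha<\lambda<\beta$.

Let $R(z)$ be the branch of $\{(\alpha^2-z^2)(\beta^2-z^2)\}^{1/2}$ in the upper half-plane that is positive on $(-\alpha,\alpha)$. It equals $-i|R|$ on $(\alpha,\beta)$ and $-|R|$ on $(\beta,\infty)$. For $y\ge0$ put
$$V(z)=i\int_0^z\frac{s^2-\gamma}{R(s)}\,ds,\qquad u(z)=\operatorname{Re}\int_0^z\frac{V(s)}s\,ds,$$
and let $u(\bar z)=u(z)$. We have $V(-\bar z)=\overline{V(z)}$, so $u$ is even in $t$. The function $u_t-iu_y=V(z)/z$ is continuous on the closed upper half-plane. By (4.1),
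$$V(t)=\begin{cases}-it\sigma(t),&0\le t\le\alpha,\\ -\int_\alpha^t\rho,&\alpha\le t\le\beta,\\ -1-i\int_\beta^t\rho,&t\ge\beta.\end{cases} \tag{4.2}$$
Thus $u_y(t+i0)$ equals $\sigma(t)$ for $|t|\le\beta$ and is positive for $|t|>\beta$.

On $(0,\alpha)$ the derivative of $\rho$ has the sign of
$$2(\alpha^2-t^2)(\beta^2-t^2)+(t^2-\gamma)(\alpha^2+\beta^2-2t^2).$$
This is linear in $t^2$, with slope $2\gamma-\alpha^2-\beta^2<0$, and is positive at $t=\alpha$. So $\rho$ increases, and $\sigma$ decreases strictly from $\gamma/(\alpha\beta)=a$ to $0$. The distributional Laplacian of $u$ is $2u_y(t+i0)\,dt$. It is therefore a nonnegative measure with support $S=[-\alpha,\alpha]\cup\{t:|t|\ge\beta\}$, and $u$ is subharmonic.

At infinity $V(z)=-iz+c_0+O(1/z)$. The constant $c_0$ is real by symmetry, and equals $-1$ by (4.2). This proves the Lipschitz property and the growth formula in (i).

By (4.2), $u=0$ on $[0,\alpha]$. The quantity $tu_t$ lies in $(-1,0)$ on $(\alpha,\beta)$ and equals $-1$ beyond $\beta$. Integration by parts gives $u(\beta)=-\log\beta+\log\lambda$. This proves (i), with equality in its first inequality on $S$.

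For $|t|\le\beta$, (ii) follows from the uniform continuity of $u_y$. For $|t|\ge\beta$ it follows from $u(t)\le u(\beta)<0$ and the Lipschitz property.

In (iii), $v-u$ is subharmonic and bounded above on $\mathbb C\setminus S$, and its upper limit is nonpositive at every point of $S$. The extended maximum principle allows the single exceptional boundary point $\infty$, and gives $v\le u$.

If two moduli have the same $\Lambda$, then by (iii) they have the same $u$. They then have the same $S$, and so coincide. Substituting $t^2=\alpha^2\cos^2\vartheta+\beta^2\sin^2\vartheta$ gives
$$\log\Lambda(k)=\int_0^{\pi/2}(t-\gamma/t)\log t\,d\vartheta,\qquad 0\le t-\gamma/t\le t .$$
This is continuous in $k$, and tends to $\int_0^{\pi/2}\sin\vartheta\log\sin\vartheta\,d\vartheta=\log2-1$ as $k\to0$. As $k\to1$ we have $\Lambda>\alpha\to\infty$. The claim about $\Lambda$ follows.

Next, $a/k=\gamma/\alpha^2$ is the mean of $\sin^2\vartheta$ under the weight $(1-k^2\sin^2\vartheta)^{-1/2}$. These weights have monotone likelihood ratio, so the mean increases with $k$. The limits of $a$ follow from $a\le k$ and from $\mathbf E/\mathbf K\to0$ as $k\to1$. Finally, $\sigma(\alpha s)$ is jointly continuous in $k$ and $s\in[0,1]$, which gives the continuity of $\sigma$ in $k$. □

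If $\lambda>2/e$ and $Q\subset(-a,a)$, it follows that $h\to0$ and that $c\le h\omega_n(x)\le1$ on $Q$ for large $n$. Below, a subscript $*$ marks the objects of Lemma 4.1 for an auxiliary value $\lambda_*>2/e$.

**Lemma 4.2.** *Under the assumptions of Theorem 2.1, functions $\phi_x$ satisfying (2.3) and (2.4) exist for every admissible $F$.*

**Proof.** Choose $b<1$ with $\operatorname{supp}\widehat F\subset(-b,b)$.

First let $\lambda=\infty$. Convolve the indicator of a suitable interval with $m+1$ uniform densities of width $c/m$. This gives $\chi\in C^m$ that vanishes off $[-1,1]$, equals one on a fixed neighbourhood of $Q$, and satisfies $|\chi^{(l)}|\le(Cm)^l$ for $0\le l\le m$. Put $\phi_x=\chi F_x$. Then (2.3) follows from the rapid decay of $F$ and $mh\to0$. Leibniz's rule and Bernstein's inequality $\|F^{(l)}\|_r\le b^l\|F\|_r$ give, for $r=2,\infty$,
$$h^{m-1/r}\|\phi_x^{(m)}\|_r\le(b+Cmh)^m\|F\|_r\to0 .$$

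Now let $\lambda<\infty$. Put $p=m+4$, $\omega=\omega_n(x)$ and $\chi(t)=(p/\omega)\widehat F(pt/\omega)$. Each derivative of $\chi$ is bounded uniformly in $n$ and $x$. For large $n$, $\chi$ is supported in $|t|\le b\,\sigma^{-1}(|x|)$. On this set $\sigma(t)\ge|x|+3c$, by the compactness of $Q$. Choose $\lambda_*<\lambda$ with $\|\sigma_*-\sigma\|_\infty\le c$. By Lemma 4.1(ii),
$$u_*(z)\ge(|x|+c)|y|\qquad(t\in\operatorname{supp}\chi,\ |y|\le y_0). \tag{4.3}$$
Take $\zeta\in C_c^\infty(-y_0,y_0)$ equal to one near zero, and set
$$A(z)=e^{-ipxz}\zeta(y)\sum_{l=0}^3\chi^{(l)}(t)\frac{(iy)^l}{l!}.$$
The support of $A$ lies in a fixed compact set. Applying $\bar\partial$ to the sum leaves only $\chi^{(4)}(t)(iy)^3/12$. So (4.3) gives
$$|A|e^{-pu_*}\le C,\qquad |\bar\partial A|e^{-pu_*}\le C|y|^3e^{-cp|y|}\le Cp^{-3}.$$

We use Theorem 4.4.2 of Hörmander (1990). It states that if $\varphi$ is subharmonic on $\mathbb C$ and $\int|J|^2e^{-\varphi}<\infty$, then $\bar\partial v=J$ has a solution with
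$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|J|^2e^{-\varphi}.$$
Apply it with $\varphi=2pu_*$ and $J=\bar\partial A$. Then $\Phi=A-v$ is entire.

Let $D$ be the disc of radius $1/p$ about $z$. The Cauchy–Pompeiu formula, averaged over radii, gives
$$|v(z)|\le Cp\|v\|_{L^2(D)}+Cp^{-1}\sup_D|J|.$$
The oscillation of $pu_*$ on $D$ is bounded, because $u_*$ is Lipschitz. Therefore
$$|v(z)|\le Cp^{-2}(1+|z|^2)e^{pu_*(z)},\qquad|\Phi(z)|\le C(1+|z|^2)e^{pu_*(z)}. \tag{4.4}$$

Define
$$\phi_x(w)=\operatorname{Re}\frac1{2\pi}\int\Phi(t)e^{iptw}dt .$$
By Lemma 4.1(i), $\Phi$ has exponential type at most $p$, and $e^{pu_*(t)}\le\min(1,\lambda_*/|t|)^{m+4}$. The Paley–Wiener theorem shows that $\phi_x$ vanishes off $[-1,1]$. Also $\phi_x\in C^m$, and
$$\|\phi_x^{(m)}\|_\infty\le p^m\int|t|^m|\Phi(t)|\,dt\le C(p\lambda_*)^m .$$
Since $hp\lambda_*\to\lambda_*/\lambda<1$ and $1/h=O(m)$, this proves (2.4).

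Replacing $\Phi$ by $A$ in the definition of $\phi_x$ gives exactly $F_x$. So (4.4) yields $\|\phi_x-F_x\|_\infty\le Cp^{-2}$ and $\|\phi_x'-F_x'\|_\infty\le Cp^{-1}$. Together with $\int_{|w|>1}|F_x|=o(h)$, these prove (2.3). □

The next lemma shows that higher frequencies are unavailable. For real $\phi\in C_c^\infty(-1,1)$ put
$$N(\phi)=\|\phi\|_1+m^{-2}h^{m+1/2}\|\phi^{(m)}\|_2 .$$

**Lemma 4.3.** *Suppose that (A.2) holds.*

*(i) If $\lambda>2/e$ and $x_n\to x\in(-a,a)$, then for $j=0,1$*
$$\sup_{N(\phi)\le1}|\phi^{(j)}(x_n)|\le(1+o(1))\,\omega_n(x)^{j+1}/H_j .$$

*(ii) If $\lambda<\infty$ and $a<|x|<1$, then $\sup_{N(\phi)\le1}|\phi(x)|\to0$.*

**Proof.** By symmetry assume $x\ge0$. Suppose first that $\lambda<\infty$, and fix $\lambda_*>\max(\lambda,2/e)$. For large $n$, every $\phi$ with $N(\phi)\le1$ satisfies
$$|\widehat\phi(mt)|\le\min\{1,\sqrt2\,m^2h^{-1/2}(mh|t|)^{-m}\}\le\min(1,\lambda_*/|t|)^m\qquad(t\in\mathbb R).$$
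Also $|\widehat\phi(mz)|(1+|z|)^me^{-m|y|}$ is bounded on $\mathbb C$. Lemma 4.1(iii), applied to $m^{-1}\log|\widehat\phi(mz)|$, gives
$$|\widehat\phi(mz)|\le e^{mu_*(z)}. \tag{4.5}$$

For (ii), choose $\lambda_*$ with $a_*<x$. By Lemma 4.1(ii) there is $y_0>0$ with $u_*(t+iy_0)-xy_0\le-c$ for all $t$. Shift the contour in the inversion formula to height $y_0$. Using also Lemma 4.1(i), we obtain
$$|\phi(x)|\le m\int e^{m\{u_*(t+iy_0)-xy_0\}}dt\le Cme^{-c(m-2)}\int\frac{dt}{(1+|t|)^2}\to0 .$$

For (i), allow $\lambda=\infty$ again. Take any $\phi_n$ with $N(\phi_n)\le1$, and put $G_n(s)=h\phi_n(x_n+hs)$. Then $\|G_n\|_1\le1$ and $\|G_n^{(m)}\|_2\le m^2$. Thus $|\widehat G_n|\le1$, and the Cauchy–Schwarz inequality gives $\int_{|t|>b}|t\widehat G_n(t)|\,dt\to0$ for each $b>1$.

Every subsequence has a further subsequence along which $\widehat G_n$ converges weak\* in $L^\infty$. The limit vanishes off $[-1,1]$; let $G$ be its inverse transform. Then $G_n\to G$ and $G_n'\to G'$ pointwise, and $\|G\|_1\le1$ by Fatou's lemma.

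Let $\theta=\lim h\omega_n(x)$. It suffices to show that $\widehat G=0$ off $[-\theta,\theta]$, because (2.2) then gives
$$h^{j+1}|\phi_n^{(j)}(x_n)|\to|G^{(j)}(0)|\le\theta^{j+1}/H_j .$$
For $\lambda=\infty$ we have $\theta=1$, and nothing remains to be proved.

For $\lambda<\infty$ put $\Psi_n(z)=e^{imx_nz}\widehat\phi_n(mz)$, so that $\widehat G_n(t)=\Psi_n(t/(mh))$. Let $\sigma^{-1}(x)<t_1<t_2$. We claim that $\int_{t_1}^{t_2}\Psi_n\to0$.

If $x=0$, choose $\lambda_*>\lambda$ with $\alpha_*<t_1$. The claim then follows from (4.5) and $u_*<0$ on $[t_1,t_2]$. If $x>0$, choose $\lambda_*>\lambda$ with $\sigma_*(t_1)<x$. By (4.5) and Lemma 4.1(ii), for large $n$ we have $|\Psi_n(z)|\le e^{-cmy}$ on a rectangle $[t_1,t_2]\times[0,y_0]$. The claim follows from Cauchy's theorem.

Since $1/(mh)\to\lambda$, the integral of $\widehat G$ over every bounded interval to the right of $\sigma^{-1}(x)/\lambda=\theta$ is zero. As $G$ is real, $\widehat G$ vanishes off $[-\theta,\theta]$. □

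**Lemma 4.4.** *Suppose that (A.2) holds. Let $\mu=\mu_n$ be signed measures on $(-1,1)$, of total variation $O(L)$, such that $|\int\phi\,d\mu|\le LN(\phi)$ for all real $\phi\in C_c^\infty(-1,1)$. Then there are functions $\psi,g$ on $(-1,1)$ with*
$$\psi^{(m)}=\mu+g,\quad\|g\|_\infty\le L,\quad\int\psi=0,\quad\|\psi\|_2\le m^{-2}n^{-1/2},\quad\|\psi\|_\infty\to0 .$$

**Proof.** We have $LN(\phi)=L\|\phi\|_1+m^{-2}n^{-1/2}\|\phi^{(m)}\|_2$. Extend the functional $(\phi,\phi^{(m)})\mapsto\int\phi\,d\mu$ to $L^1\oplus L^2$ by the Hahn–Banach theorem. This gives $g$ and $\psi$, with the stated bounds on $\|g\|_\infty$ and $\|\psi\|_2$, such that
$$\int\phi\,d\mu=-\int g\phi+(-1)^m\int\psi\phi^{(m)}.$$
Hence $\psi^{(m)}=\mu+g$. Subtracting the mean of $\psi$ preserves these properties.

The function $\psi_0(w)=\int(w-s)_+^\nu\{d\mu(s)+g(s)ds\}/\nu!$ is bounded by $CL2^\nu/\nu!\le C(2/3)^\nu$. The difference $\psi-\psi_0$ is a polynomial of degree at most $\nu$. Its Legendre expansion gives $\|\psi-\psi_0\|_\infty\le m\|\psi-\psi_0\|_2\to0$. □

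**Proof of Theorem 2.1.** *Lower bounds.* Fix $x$ in the interior of $Q$ and $0<\epsilon<1$. For (2.5) put
$$d=\frac{(1-\epsilon)H_1}{\kappa\,\omega_n(x)^2},\qquad\mu_0=\frac{\kappa L}2(\delta_{x+d}+\delta_{x-d}),\qquad\mu=\frac{\kappa L}2(\delta_{x+d}-\delta_{x-d}).$$
For (2.6) put
$$d=\frac{(1-\epsilon)H_0L}{\omega_n(x)},\qquad\mu_0=2\kappa L\,\delta_x,\qquad\mu=d\,\delta_x .$$
By Lemma 4.3(i), and the mean value theorem in the first case, Lemma 4.4 applies to $\mu$ for large $n$. Define
$$f_\pm(w)=c_n+\int\frac{(w-s)_+^\nu}{\nu!}\,d\mu_0(s)\pm\psi(w),$$
where $c_n$ makes the integrals equal to one. Both functions tend uniformly to $1/2$, and $f_\pm^{(m)}=\mu_0\pm\mu\pm g$. Hence $f_\pm\in\mathcal F$ for large $n$.

Their chi-square divergence is at most $C\|\psi\|_2^2=o(1/n)$. So the total variation distance between the laws $P_\pm$ of the two samples tends to zero. The parameter of interest differs by $2d$ between $f_+$ and $f_-$. The average of the two mean squared errors of any estimator is therefore at least
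$$d^2\int\min(dP_+,dP_-)=d^2(1-o(1)).$$
In the first case $\omega_n(x\pm d)/\omega_n(x)\to1$. Letting $\epsilon\to0$ gives both lower bounds.

*Upper bounds.* Integration by parts gives
$$E_fT_j(x)=\Delta\phi_{j,x}(\tau)+\int g\phi_{j,x}.$$
By (2.3), the last term is at most $L(\|F_j\|_1+o(1))/\omega_n(x)$ in absolute value. By (2.4), the variance of $T_j(x)$ is $o(h^{1-2m}/n)=o(L^2h^2)$.

For large $n$ we have $h\le e/(2\nu)$, so (A.2) gives $(nh)^{-1/2}=Lh^m\le1$. Each summand of $T_j(x)$, with its factor $1/n$, is thus $o(h^{-m}/n)=o(Lh)$. Put $e_j(x)=T_j(x)-\Delta\phi_{j,x}(\tau)$. Bernstein's exponential inequality yields
$$|e_j(x)|\le\frac L{\omega_n(x)}\{\|F_j\|_1+\xi_j(x)\},\qquad P_f\{\xi_j(x)>s\}\le Ce^{-s/\epsilon_n}\quad(s>0), \tag{4.6}$$
where $\xi_j(x)\ge0$, and $\epsilon_n\to0$ does not depend on $f$ or $x$.

Let $r=\Delta/(Lh)\ge\kappa/h$. Fix $0<c_1\le\eta$ smaller than one third of $\min_{|s|\le\eta'}F_2-\sup_{|s|\ge\eta}F_2$. Let $\mathcal E$ be the event that $|e_0|$ and $|e_2|$ are at most $c_1\Delta$ throughout the grid. The grid has $O(1/h)$ points, so (4.6) gives $P_f(\mathcal E^c)\le Cre^{-r}$ for large $n$.

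The normalized error of $\tilde\tau$ is always at most $Cr^2$. That of $\tilde\Delta$ is at most $Cr+C\max_x\xi_0(x)$, with the maximum over the grid, and this has fourth moment $O(r^4)$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(1)$ to both risks, uniformly in $f$.

On $\mathcal E$, compare $T_2(x_0)$ with the value of $T_2$ at the grid point nearest $\tau$. By (2.3) and the choice of $c_1$, this shows that $\tau\in I$. Write $\omega=\omega_n(x_0)$ and omit $x_0$ from the notation. By (2.3) and the parities of $F_0$ and $F_1$, the ratio $\ell=\phi_1/\phi_0$ and the function $\phi_0$ satisfy, on $I$ and for large $n$,
$$\phi_0=1+O(\eta),\quad\phi_0'=O(\eta\omega),\quad\ell=O(\eta),\quad\ell'=\omega(1+O(\eta)).$$
Here and in the next display the constants depend only on $F_0$ and $F_1$. We also have $T_0=\Delta(1+O(\eta))$ and $T_1/T_0-\ell(\tau)=\{e_1-\ell(\tau)e_0\}/T_0$. Projection onto the interval $\ell(I)$ does not increase the distance to $\ell(\tau)$. Hence
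$$\Delta\omega|\tilde\tau-\tau|\le|e_1|+C\eta(|e_0|+|e_1|),\qquad|\tilde\Delta-\Delta|\le|e_0|+C\eta(|e_0|+|e_1|).$$
The second bound follows from the first and $\tilde\Delta-\Delta=[e_0+\Delta\{\phi_0(\tau)-\phi_0(\tilde\tau)\}]/\phi_0(\tilde\tau)$.

On $\mathcal E$, $x_0$ is one of boundedly many grid points determined by $\tau$. So $\xi_j(x_0)1_{\mathcal E}\to0$ in mean square and $\omega/\omega_n(\tau)\to1$, uniformly in $f$. By (4.6), the upper limits of the two maximal risks are at most $\|F_1\|_1+C\eta$ and $\|F_0\|_1+C\eta$. Let $\eta\to0$, and then let $\|F_j\|_1\to H_j$ for $j=0,1$. □

**Proof of Theorem 2.2.** By Lemma 4.3(ii), Lemma 4.4 applies to $\mu=\kappa L\delta_\tau$ for large $n$. Then $f_n=1/2+\psi$ belongs to $\mathcal F$. Its chi-square divergence from the uniform density is $2\|\psi\|_2^2=o(1/n)$. □

**Proof of the corollaries.** The proof of Theorem 2.1 applies along any subsequence of sample sizes. If Corollary 2.1 failed, we could choose $\nu_i\to\infty$, and then increasing $n_i$ with $\nu_ih\to0$, along which the normalized risk stays away from the stated limit. This contradicts the case $\lambda=\infty$ of the theorem.

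In Corollary 2.2, $\lambda>\lambda_q$ gives $Q\subset(-a,a)$ and $\omega_n\ge c\nu$ on $Q$, so (2.5) applies. If $\lambda<\lambda_q$, apply Theorem 2.2 at $\tau=q$ and at $\tau=-q$. The total variation distance between the two samples tends to zero, and the two-point bound above gives a risk of at least $q-o(1)$. □
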